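\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Consistency of Graph-based Semi-supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based semi-supervised learning predicts $m$ missing responses from $n$ observed ones by minimizing a quadratic form on a similarity graph. Du, Zhao and Wang showed that the version which fits the observed responses exactly (the hard criterion) is consistent when $m=o(nh_n^d)$, where $h_n$ is the bandwidth and $d$ the dimension. Their proof expands the inverse of a random matrix in a Neumann series and then invokes the consistency of kernel regression.

In this article, we obtain two results: 1) We give a short, self-contained proof of their theorem that needs neither ingredient. The maximum principle bounds the scores, and after that a single row of the linear system suffices. No lower bound on the density is required. 2) We show that the same argument covers $m=o(n)$ and densities with unbounded support.
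\end{abstract}

\section{Introduction}

In semi-supervised learning, one observes inputs $X_1,\dots,X_{n+m}$ but only the first $n$ responses $Y_1,\dots,Y_n$. Graph-based methods treat the inputs as nodes and join them by edges whose weights $w_{ij}\ge 0$ measure similarity. Reference \cite{zhu2003} introduced the method studied here, whose scores $\hat f_1,\dots,\hat f_{n+m}$ solve
\begin{equation}\label{hard}
\begin{gathered}
\min_{\mathbf f\in\mathbb R^{n+m}}\ \sum_{i=1}^{n+m}\sum_{j=1}^{n+m} w_{ij}(f_i-f_j)^2\\
\text{subject to } f_i=Y_i \text{ for } i\le n.
\end{gathered}
\end{equation}
Du, Zhao and Wang \cite{dzw} called Eq.~\eqref{hard} the \textit{hard criterion}. Their main theorem says that the score of an unlabeled input converges in probability to the regression function at that input, even though the responses are noisy.

Several later works address related questions. Reference \cite{gtm} used a maximum principle with barrier functions to obtain rates for Laplacian regression when all inputs are labeled. Reference \cite{cst} used random walks and the maximum principle to analyze Eq.~\eqref{hard} when labels are scarce, assuming noiseless labels and a smooth density, domain and label function. Reference \cite{pukdee} bounded the error of label propagation on a fixed graph by comparing each node with its neighbors. Reference \cite{klees} proved consistency for a different estimator based on label spreading. None of these results contains the theorem of \cite{dzw}, and the original proof is the only one we know of.

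That proof compares the scores with the Nadaraya-Watson estimator \cite{nada,watson}. It establishes concentration of the neighbor counts at all $m$ unlabeled nodes, bounds the entries of every power of a random matrix by induction, sums the resulting Neumann series, and corrects the normalization. It ends by citing the consistency theorem of \cite{dandw} for kernel regression.

We keep the idea of this comparison but observe that the series is unnecessary. To show that one score is accurate, we only need to know that the other scores are \textit{bounded}. The unlabeled nodes then contribute $O(m)$ to the equation for that score, while the labeled nodes carry weight of order $nh_n^d$. What remains is a ratio of two sums of independent variables, and their means and variances finish the proof.

The tools themselves are classical. The maximum principle on graphs can be found in \cite{doyle} and was noted for Eq.~\eqref{hard} in \cite{zhu2003}. Our bound on empty cubes is standard for partitioning estimates \cite{gkkw}, and the analysis of kernel sums at Lebesgue points is in the manner of \cite{devroye,gkp}. Our contribution is to show that these tools are enough.

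Section \ref{sec:main} states the results, Section \ref{sec:toy} illustrates the key inequality on four nodes, and Section \ref{sec:proof} contains the proofs.

\section{MAIN RESULTS}\label{sec:main}

The pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n+m$, are drawn independently from one distribution, with regression function $q(x)=\mathbb E[Y_1\mid X_1=x]$. Limits are taken as $n\to\infty$, and $m\ge1$ may depend on $n$.

As in \cite{dzw}, we set $w_{ij}=K((X_i-X_j)/h_n)$, where $h_n\to0$ and $nh_n^d\to\infty$. The kernel $K\ge0$ is measurable and, for some positive constants $k^*,R,\beta,\delta$,
\begin{itemize}
\item[(i)] $K(z)\le k^*$ for all $z$;
\item[(ii)] $K(z)=0$ when $\|z\|>R$;
\item[(iii)] $K(z)\ge\beta$ when $\|z\|\le\delta$.
\end{itemize}
In particular, $\kappa=\int K(z)\,dz$ is positive and finite. These assumptions hold throughout.

For symmetric weights, differentiating Eq.~\eqref{hard} in the free coordinates shows that every minimizer satisfies
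\begin{equation}\label{harmonic}
\sum_{j=1}^{n+m} w_{uj}(f_j-f_u)=0\quad\text{for all } u>n.
\end{equation}
Let $d_i=\sum_j w_{ij}$, $\mathbf D=\mathrm{diag}(d_i)$ and $\mathbf W=[w_{ij}]$, with block index 1 for labeled nodes and 2 for unlabeled nodes. Let $\mathbf Y_n=(Y_1,\dots,Y_n)^T$. With $f_i=Y_i$ for $i\le n$, Eq.~\eqref{harmonic} is a linear system with matrix $\mathbf D_{22}-\mathbf W_{22}$. When this matrix is invertible, the solution is
\begin{equation}\label{solution}
(\hat f_{n+1},\dots,\hat f_{n+m})^T=(\mathbf D_{22}-\mathbf W_{22})^{-1}\mathbf W_{21}\mathbf Y_n.
\end{equation}
The main theorem concerns Eq.~\eqref{solution} and holds whether or not the weights are symmetric.

\begin{thm}\label{th1}
Let $Y_1$ be bounded, let $X_1$ have a density $\phi$ with compact support, and let $m=o(nh_n^d)$. Then $\mathbf D_{22}-\mathbf W_{22}$ is invertible with probability tending to 1, and the scores in Eq.~\eqref{solution} satisfy
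\[
\max_{1\le a\le m}\mathbb P\big(|\hat f_{n+a}-q(X_{n+a})|>\epsilon\big)\to0
\]
for every $\epsilon>0$, however they are defined when the matrix is singular.
\end{thm}

This is Theorem II.1 of \cite{dzw},\footnote{The statement there points to the formula with a general penalty parameter $\lambda$. Its proof and the surrounding text make clear that $\lambda=0$ is meant, which is our Eq.~\eqref{solution}.} without the hypothesis that $\phi$ is bounded away from zero inside its support. Neither $\phi$ nor $q$ has to be continuous, and $\phi$ may be unbounded.

Compact support and the full force of $m=o(nh_n^d)$ are needed only to make the matrix invertible. If we work directly with the minimizers of Eq.~\eqref{hard}, both can be relaxed. A minimizer always exists, because a nonnegative quadratic polynomial attains its minimum.

\begin{prop}\label{extension}
Let $Y_1$ be bounded, let $X_1$ have any density, let $K(-z)=K(z)$, and let $m=o(n)$. Then the convergence in Theorem \ref{th1} holds for every measurable choice of a minimizer $\mathbf{\hat f}$ of Eq.~\eqref{hard}.
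\end{prop}

\section{A TOY EXAMPLE}\label{sec:toy}

Take $n=m=2$, $Y_1=1$ and $Y_2=-1$, and let the graph be the path through the nodes $1,3,4,2$ in that order. Node 1 is the only labeled neighbor of node 3, so the Nadaraya-Watson estimate at node 3 is 1. Eq.~\eqref{harmonic} reads
\[
w_{13}(1-\hat f_3)=w_{34}(\hat f_3-\hat f_4)=w_{42}(\hat f_4+1).
\]
The three differences add up to 2, so solving the system gives
\[
w_{13}(1-\hat f_3)=\frac{2}{w_{13}^{-1}+w_{34}^{-1}+w_{42}^{-1}}\le 2w_{34}.
\]
The same bound follows from the first equation alone, once we know that $\hat f_3$ and $\hat f_4$ lie in $[-1,1]$. Little is lost by this shortcut: the ratio of the two sides tends to 1 as $w_{34}\to0$ with the other weights fixed. The proof below takes the same shortcut on a general graph.

\section{PROOF OF THE MAIN THEOREM}\label{sec:proof}

Write $h=h_n$, and rescale the responses so that $|Y_i|\le1$.

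\medskip
\noindent\textit{Step 1: Every unlabeled node has a labeled neighbor.}
Let $G$ be the event that $s_u=\sum_{i\le n}w_{ui}$ is positive for all $u>n$. Cover the support of $\phi$ by $N=O(h^{-d})$ disjoint cubes of diameter $\delta h$, with probabilities $p_1,\dots,p_N$. By (iii), if $G$ fails then some unlabeled input lies in a cube containing no labeled input. Since $p(1-p)^n\le pe^{-np}\le1/n$ on $[0,1]$,
\begin{equation}\label{cubes}
\mathbb P(G^c)\le m\sum_{k=1}^N p_k(1-p_k)^n\le\frac{mN}{n}\to0.
\end{equation}

\medskip
\noindent\textit{Step 2: The scores are bounded, so one equation suffices.}
Assume that $G$ holds. Let $\mathbf f$ be any solution of Eq.~\eqref{harmonic}, and let $v$ maximize $|f_v|$ over $v>n$. Then
\[
d_v|f_v|=\Big|\sum_j w_{vj}f_j\Big|\le s_v\max_{i\le n}|f_i|+(d_v-s_v)|f_v|,
\]
so $|f_v|\le\max_{i\le n}|f_i|$. The case $f_1=\dots=f_n=0$ shows that $\mathbf D_{22}-\mathbf W_{22}$ is invertible. The case $f_i=Y_i$ shows that all scores lie in $[-1,1]$.

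Now fix $u=n+a$ and define
\[
A_n=\frac1{nh^d}\sum_{i=1}^n w_{ui},\qquad
B_n=\frac1{nh^d}\sum_{i=1}^n w_{ui}Y_i.
\]
On $G$, Eq.~\eqref{harmonic} at node $u$ and condition (i) give
\begin{equation}\label{row}
|A_n\hat f_u-B_n|=\frac1{nh^d}\Big|\sum_{j>n}w_{uj}(\hat f_j-\hat f_u)\Big|\le\rho_n,
\end{equation}
where $\rho_n=2k^*m/(nh^d)\to0$. Hence, on $G$,
\begin{equation}\label{error}
|\hat f_u-q(X_u)|\le\Delta_n:=\frac{|B_n-q(X_u)A_n|+\rho_n}{A_n}.
\end{equation}
We define $\Delta_n$ by the same formula outside $G$, with $\Delta_n=\infty$ if $A_n=0$. Its distribution does not depend on $a$. By Eq.~\eqref{cubes}, it remains to show that $\Delta_n\to0$ in probability.

\medskip
\noindent\textit{Step 3: Means and variances.}
Lebesgue's differentiation theorem \cite[Theorem 7.7]{rudin} states that, for integrable $g$ and almost every $x$, the average of $|g(z)-g(x)|$ over the ball $\|z-x\|\le r$ tends to 0 as $r\to0$. At such a point, (i) and (ii) give
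\begin{align*}
&\Big|\frac1{h^d}\int K\Big(\frac{x-z}{h}\Big)g(z)\,dz-\kappa g(x)\Big|\\
&\qquad\le\frac{k^*}{h^d}\int_{\|z-x\|\le Rh}|g(z)-g(x)|\,dz\to0.
\end{align*}
Fix $x$ with $\phi(x)>0$ at which this holds for both $g=\phi$ and $g=q\phi$. The set of such $x$ has probability 1 under $\phi$. Writing $\mathbb E_x$ and $\mathbb P_x$ for conditioning on $X_u=x$, we have just shown that
\[
\mathbb E_xA_n\to\kappa\phi(x),\qquad \mathbb E_xB_n\to\kappa q(x)\phi(x).
\]
Under $\mathbb P_x$, each of $A_n$ and $B_n$ is a sum of independent terms. Since $w_{ui}^2Y_i^2\le w_{ui}^2\le k^*w_{ui}$, both variances are at most $k^*\mathbb E_xA_n/(nh^d)\to0$. By Chebyshev's inequality, $A_n\to\kappa\phi(x)>0$ and $B_n\to\kappa q(x)\phi(x)$ in $\mathbb P_x$-probability, and therefore $\Delta_n\to0$ in $\mathbb P_x$-probability. Dominated convergence gives
\[
\mathbb P(\Delta_n>\epsilon)=\int\mathbb P_x(\Delta_n>\epsilon)\,\phi(x)\,dx\to0.
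\]
This proves Theorem \ref{th1}. \hfill$\square$

\begin{remark}
The proof in \cite{dzw} uses a bound $\mathbb P(\|X_1-x\|\le\delta h)\ge ch^d$ uniformly over the support. Such a bound requires some regularity of the boundary. For the uniform density on $\{0\le x_1\le1,\ 0\le x_2\le x_1^2\}\subset\mathbb R^2$, the left side is $O(h^3)$ whenever $x_1\le h$. Step 1 avoids this issue, since Eq.~\eqref{cubes} holds however small the $p_k$ are.
\end{remark}

\begin{proof}[Proof of Proposition \ref{extension}]
Again let $|Y_i|\le1$ and $u=n+a$. Obtain $\mathbf{\tilde f}$ by truncating each coordinate of $\mathbf{\hat f}$ to $[-1,1]$. This preserves the constraints and increases no term of Eq.~\eqref{hard}. Thus $\mathbf{\tilde f}$ is also a minimizer and satisfies Eq.~\eqref{harmonic}. If $A_n>0$, then $\tilde f_u=\hat f_u$, since otherwise truncation would strictly decrease a term $w_{ui}(\hat f_u-Y_i)^2$ with $i\le n$.

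Applying the identity in Eq.~\eqref{row} to $\mathbf{\tilde f}$, whose term $j=u$ vanishes, we see that Eq.~\eqref{error} always holds with
\[
\rho_n=\frac{2}{nh^d}\sum_{j>n,\ j\ne u}w_{uj}.
\]
For $x$ as in Step 3, $\mathbb E_x\rho_n=2(m-1)n^{-1}\mathbb E_xA_n\to0$, so $\rho_n\to0$ in $\mathbb P_x$-probability. Step 3 uses nothing else about $\rho_n$ and nothing about the support of $\phi$, so it applies unchanged.
\end{proof}

\section{SUMMARY}\label{sec:summary}

We derived the consistency theorem of \cite{dzw} from a count of empty cubes, the maximum principle, and the first two moments of two kernel sums. The argument needs no matrix series and no earlier consistency theorem. It also removes the lower bound on the density and, for minimizers of the hard criterion, allows any density and any $m=o(n)$.

The argument stops at that range. When $m$ is comparable to $n$ or larger, the unlabeled neighbors carry a nonvanishing share of the weight in Eq.~\eqref{harmonic}, and boundedness of their scores is no longer enough. Reference \cite{cst} treats that regime for noiseless labels.

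\end{document}
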